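# SATURATION BOUNDS FOR REGRESSION GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a fixed smooth function can be approximated by a regression graph, that is, by a function constant on the cells of a partition built with $T$ splits and any number of merges. In every dimension $d\ge2$ the best error has exact order $\log T/T$, unless the cuts can follow the level sets. The lower bound puts no restriction on the graph. It holds for hyperplane cuts and, for analytic functions, for any finite-dimensional space of analytic cuts. We also find the best exponent available for curved level sets when hyperplane splits and merges alternate only $k$ times. It is $2/3$ for $k=1,2$, and $(k+1)/(k+2)$ for $k\ge3$.

*Key words and phrases.* Regression graph, Saturation, Branching program, Piecewise constant approximation.

## 1. Introduction

Estimators that are constant on the cells of an adaptive partition stop improving once the regression function is smooth enough. The limiting rate, or saturation order, depends on how the cells are produced. With $T$ cells of bounded aspect ratio in dimension $d$, as in the dyadic schemes of [2], it is $T^{-1/d}$. With arbitrary convex cells, which include the leaves of any tree of hyperplane cuts [3], [5], the order is $T^{-2/(d+1)}$. This cannot be improved for a function whose Hessian is definite at some point [6], [7].

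Regression graphs also allow cells to be merged [13], [10]. Caponnetto and Smale [4] analyzed an algorithm that alternates merges with splits by random cuts of arbitrary geometry. For smooth functions on a ball, and enough samples, they bound its $L^2$ error after $T$ splits by a multiple of $T^{-1/4}$. Their purpose was to leave the shape of the cells as free as possible. We ask what this freedom is worth: *what is the saturation order of regression graphs, and how does it depend on the geometry of the cuts?*

A graph with $T$ splits has at most $T+1$ cells, so its error is at least of order $1/T$. We know of no better lower bound for a fixed smooth function. The arguments for trees rely on convexity, which merges destroy. Recent work on decision graphs and layered trees [17], [12] concerns classification, and the theory of optimal trees [16] does not allow merges.

Our main estimate (Theorem 1 in Subsection 2.3) shows that the error is at least of order $\log T/T$ whenever the cuts cross the level sets transversally. Theorem 2 in Section 3 attains this order for every $C^d$ function, using coordinate cuts alone. Thus spheres, or algebraic surfaces of any fixed degree, give no better order than coordinate planes, unless they contain the level sets of the function. In the main setting of [4] we obtain a dichotomy.

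**Corollary 1.** *Let $X$ be a ball in $E^d$, $d\ge2$, and let $\mathcal G_T$ be the set of regression graphs with at most $T$ hyperplane splits. Assume that $\rho_X$ has a density bounded above and away from zero, and that the regression function $f_\rho$ is real analytic and not constant. Then, for $T\ge2$, the least excess risk satisfies*

$$\inf_{g\in\mathcal G_T}\|g-f_\rho\|_{L^2(\rho_X)}^2\asymp\begin{cases}T^{-2}&\text{if the level sets of $f_\rho$ are flat wherever }\nabla f_\rho\neq0,\\ T^{-2}\log^2T&\text{otherwise.}\end{cases}$$

The third main result (Theorem 3 in Section 4) shows how often one has to merge. Call a *round* any sequence of splits followed by any sequence of merges. With $k=1,2,3,4,5,\dots$ rounds of hyperplane cuts, the best exponent attained by a function with curved level sets is

$$\tfrac23,\quad\tfrac23,\quad\tfrac45,\quad\tfrac56,\quad\tfrac67,\quad\dots$$

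The order $\log T/T$ requires at least a multiple of $\log T$ rounds. For $k\ge3$ our bounds leave a logarithmic factor open. The lower bounds apply to every merge-split algorithm, whatever its samples and random cuts. The upper bounds are constructions, and we do not claim that the greedy rule of [4] finds them.

The proof of Theorem 1 uses a potential that merges cannot increase and that a split increases only slightly. This is the pattern of Morgenstern's bound for the Fourier transform [14], though our potential is geometric. The constructions recover a number from its residues at successive scales, as in Kitaev's phase estimation [11]. Residues were used to shrink branching programs in [15], and expansions of piecewise polynomials in binary digits underlie tensorized approximation [1]. The one-round exponent $2/3$ is that of planar convex partitions [6], [7].

Section 2 defines the graphs, states the transversality hypothesis and proves Theorem 1. Section 3 gives the matching construction, and Section 4 treats few rounds. Three examples accompany the discussion: the half-spaces and hemispheres of [4], and general analytic cuts. Appendix A proves the propositions behind Theorems 1 and 2. Appendices B and C contain the estimates for the examples.

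## 2. The approximation problem

The input space $X$ is a closed ball in the Euclidean space $E^d$, or the sphere $S^d$, with $d\ge2$. The norms $\|\cdot\|_p$ refer to normalized volume, and $\|\cdot\|_\infty$ is the supremum norm. Smooth or analytic functions on a ball are assumed to be so on a neighborhood of it. We write $C$ and $\kappa$ for positive constants that may change from line to line. They may depend on the function, on $X$ and on the class of cuts, but not on the graph or on the accuracy.

### 2.1. Splits and merges.

Let $\mathcal C$ be a class of Borel subsets of $X$, called cuts. A *split* replaces one cell $\ell$ of a partition by $\ell\cap c$ and $\ell\setminus c$, where $c\in\mathcal C$. A *merge* replaces some cells by their union. Empty cells are allowed, and a cut may be used many times.

**Definition 1.** The class $\mathcal G_T$ consists of the functions constant on the cells of a partition obtained from $\{X\}$ by at most $T$ splits and any number of merges, in any order. We set

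$$E_T(f)_p=\inf_{g\in\mathcal G_T}\|f-g\|_p .$$

This covers every acyclic branching program with $T$ tests from $\mathcal C$. To see this, process its nodes in topological order. At each node, split the set of points waiting there, and merge the two parts with the sets waiting at its successors.

In all our examples $\mathcal C=\{\{P>0\}:P\in\mathcal V\}$ for a vector space of functions $\mathcal V$.

**Example 1.** $X$ is a ball and $\mathcal V$ consists of the affine functions. The cuts are half-spaces.

**Example 2.** $X=S^d$ and $\mathcal V$ consists of the linear functions on $E^{d+1}$. The cuts are hemispheres.

**Example 3.** $X$ is a ball and $\mathcal V$ is any finite-dimensional space of real analytic functions containing the affine ones.

We say that $f$ is *aligned* with the cuts if, for every interior point $x$ with $\nabla f(x)\ne0$, some nonzero $P\in\mathcal V$ vanishes on $\{f=f(x)\}$ near $x$. In Example 1 this is the flatness condition of Corollary 1.

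### 2.2. Transversal cuts.

The lower bound is proved on two-dimensional slices. Let $Q=[0,1]^2$, with the distance

$$D(x,y)=|x_1-y_1|+|x_2-y_2|.$$

We write $|S|$ for the Lebesgue measure of a planar or linear set. Let $\psi\in C^1(Q)$ satisfy

$$1\le\partial_1\psi\le2,\qquad1\le\partial_2\psi\le2.\tag{1}$$

An *arc* is a set $\Gamma=\{(t,\gamma(t)):t\in I\}\subset Q$, where $I$ is a compact interval, possibly a point, and $\gamma$ is $1$-Lipschitz. Its *trace* is $\phi(t)=\psi(t,\gamma(t))$. The same definitions apply with the two coordinates exchanged.

**Definition 2.** Let $A\ge1$. An arc is *$A$-transversal* if its trace is monotone and

$$|\{t\in I:|\phi'(t)|\le\eta\}|\le A\eta^{1/A},\qquad0<\eta\le1.$$

**Hypothesis 1.** There are $A\ge1$, $\lambda>0$, and a $C^1$ diffeomorphism $\Psi$ of $Q\times[0,1]^{d-2}$ onto a subset of $X$, such that for every $w\in[0,1]^{d-2}$:

(a) the function $\psi=\lambda f(\Psi(\cdot,w))$ satisfies (1);

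(b) for every $c\in\mathcal C$, the boundary of $\{u\in Q:\Psi(u,w)\in c\}$ relative to $Q$ is covered by at most $A$ arcs that are $A$-transversal.

**Proposition 1.** *Let $f$ be of class $C^2$ in Examples 1 and 2, or real analytic in Example 3. If $f$ is not aligned with the cuts, then Hypothesis 1 holds.*

The proof is in Appendices B and C. If only coordinate cuts are allowed, the hypothesis holds for every $C^1$ function with two nonzero partial derivatives at some interior point. It suffices to rescale the two axes near that point, since all the arcs are then horizontal or vertical.

### 2.3. Error analysis.

**Theorem 1.** *Under Hypothesis 1 there is $\kappa>0$ such that, for every $T\ge2$,*

$$E_T(f)_1\ge\kappa\,\frac{\log T}{T}.$$

The argument uses Propositions 2 and 3, which are proved in Appendix A.

*Proof.* Let $g\in\mathcal G_T$ and fix $w$. Pull back all cuts and partitions to $Q$, and write $g$ again for $\lambda g(\Psi(\cdot,w))$. Fix $0<\varepsilon<1$. For a Borel set $S\subset Q$ define

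$$R_S(x)=\min\Big\{1,\ \inf\{D(x,y):y\in S,\ |\psi(y)-\psi(x)|>\varepsilon\}\Big\}.$$

Within this radius of $x$, membership in $S$ determines the value of $\psi$:

$$y\in S,\quad D(x,y)<R_S(x)\quad\Longrightarrow\quad|\psi(y)-\psi(x)|\le\varepsilon.\tag{2}$$

The function $R_S$ is upper semicontinuous and takes values in $[\varepsilon/2,1]$. It can only decrease when $S$ grows. Since a segment leaving a set $c$ meets its boundary,

$$R_S(x)\ge\min\{R_{S\cap c}(x),\,D(x,\partial c)\},\qquad x\in S\cap c.\tag{3}$$

Let $G=\{x\in Q:|g(x)-\psi(x)|\le\varepsilon/2\}$. This set depends on the final function $g$ and stays fixed. To each partition $\mathcal P$ met in the construction of $g$ we assign the potential

$$\Phi(\mathcal P)=\sum_{\ell\in\mathcal P}\int_{\ell\cap G}\log\frac{R_{\ell\cap G}(x)}{\varepsilon}\,dx.$$

A merge cannot increase $\Phi$. In the final partition, $\psi$ varies by at most $\varepsilon$ on each set $\ell\cap G$. All radii are then $1$, and $\Phi=|G|\log(1/\varepsilon)$. The next proposition controls the initial value.

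**Proposition 2.** *For every Borel set $S\subset Q$ and every $r>0$,*

$$|\{x\in S:R_S(x)>r\}|\le2\varepsilon/r.$$

It gives

$$\Phi(\{Q\})\le\int_1^\infty|\{x\in G:R_G(x)>K\varepsilon\}|\,\frac{dK}K\le2.$$

By (3), a split can increase the radius only at points close to the cut. The following estimate says that there are few such points, however irregular the cell.

**Proposition 3.** *For every Borel set $S\subset Q$, every $A$-transversal arc $\Gamma$ and every $K\ge1$,*

$$|\{x\in S:R_S(x)>K\,D(x,\Gamma)\}|\le C\varepsilon K^{-1/(2A)},$$

*where $C$ depends only on $A$.*

Suppose a split divides $S=\ell\cap G$ into $S_0$ and $S_1$. Apply (3) to the cut and to its complement, and let $\Gamma$ run over the arcs covering its boundary. The increase of $\Phi$ is at most

$$\sum_{i=0,1}\sum_\Gamma\int_{S_i}\log_+\frac{R_{S_i}(x)}{D(x,\Gamma)}\,dx\le2A\int_1^\infty C\varepsilon K^{-1/(2A)}\,\frac{dK}K\le C\varepsilon.$$

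Summing over the splits, we obtain

$$|G|\log(1/\varepsilon)\le2+C\varepsilon T.\tag{4}$$

Take $\varepsilon=\kappa\log T/T$ with $\kappa$ small. For all large $T$, inequality (4) gives $|G|\le1/2$, and hence $\int_Q|g-\psi|\ge\varepsilon/4$. The constants do not depend on $w$, and the Jacobian of $\Psi$ is bounded away from zero. Integration over $w$ proves the theorem for large $T$. The remaining values follow because $E_T$ is nonincreasing. □

## 3. Graphs of optimal size

We now show that the order in Theorem 1 is attained.

**Theorem 2.** *Let $X$ be a ball, and let $\mathcal C$ contain the coordinate cuts $\{x_i<p\}$. For every $f\in C^d$ there is $C$ such that, for all $T\ge2$,*

$$E_T(f)_\infty\le C\,\frac{\log T}{T}.$$

*Proof.* After a dilation and a translation, we may work on $[0,1)^d$. The *cost* of a function with finitely many values is the least $T$ for which it belongs to $\mathcal G_T$. If $\alpha$ takes at most $N$ values, then any function $\theta(\alpha,\beta)$ satisfies

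$$\operatorname{cost}\theta(\alpha,\beta)\le\operatorname{cost}\alpha+N\operatorname{cost}\beta.\tag{5}$$

Indeed, one builds the level sets of $\alpha$ and repeats the construction of $\beta$ inside each of them.

The next proposition, proved in Appendix A, computes a few digits of $f$ at any prescribed scale.

**Proposition 4.** *There are constants $C_0,C$ with the following property. For all integers $q,n\ge0$ there is a function $F_n$, with values in $2^{-n}\mathbb Z$, such that*

$$\|F_n-f\|_\infty\le C_02^{-n},\qquad\operatorname{cost}\,(F_n\bmod2^{q-n})\le C2^{q+n}.$$

Fix $q$ with $2^{q-1}>3C_0+\|f\|_\infty$, and put $F=F_n$. We compute $F\bmod2^{q-j}$ successively for $j=n,n-1,\dots,0$. The case $j=n$ is the proposition.

Suppose that $F\bmod2^{q-j}$ has been computed, with $j\ge1$. It takes at most $2^{q+n-j}$ values. In each of its level sets, compute $F_{j-1}\bmod2^{q-j+1}$. The two residues determine $F-F_{j-1}$ modulo $2^{q-j}$. Since

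$$|F-F_{j-1}|\le3C_02^{-j}<2^{q-j-1},$$

they determine this difference exactly. They therefore determine $F\bmod2^{q-j+1}$. By (5), the step takes at most $C2^{2q+n}$ splits.

At $j=0$ the residue determines $F$, because $|F|<2^{q-1}$. We have reached the error $C_02^{-n}$ with at most $C(n+1)2^n$ splits. Choosing the largest $n$ allowed by $T$ completes the proof. □

We return to the examples.

**Example 1.** If $f\in C^d$ is not aligned, Theorems 1 and 2 give

$$E_T(f)_p\asymp\log T/T,\qquad1\le p\le\infty.\tag{6}$$

This proves the second case of Corollary 1.

For the first case, let $f$ be analytic, aligned and not constant. On a small ball where $\nabla f\neq0$, each set $\{|f-y|\le\varepsilon\}$ has measure at most $C\varepsilon$. A function in $\mathcal G_T$ takes at most $T+1$ values, so the choice $\varepsilon=\kappa/T$ gives $E_T(f)_1\ge\kappa/T$.

Conversely, let $y$ be a regular value. Each component of $\{f=y\}$ in the open ball lies in a hyperplane. It is open and closed in the corresponding section of the ball, so it equals that section. The number of components is bounded independently of $y$, by property (F1) in Appendix C. By Sard's theorem we can choose $O(1/\varepsilon)$ regular values dividing the range of $f$ into intervals of length at most $\varepsilon$. Their level sets form $O(1/\varepsilon)$ disjoint sections. Each section takes one split, and $f$ varies by at most $\varepsilon$ on each resulting convex cell. Hence $E_T(f)_\infty\le C/T$, and Corollary 1 follows.

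The order (6) is also available in $L^2$ from fresh random cuts, although with much longer lists of candidates than in [4]. Let $\pi$ be the uniform measure on the normal and the offset of the hyperplanes meeting $X$. A cut drawn from $\pi$ differs from a given one on a set of volume at most $T^{-3}$ with probability at least $\kappa T^{-3d}$. Draw $CT^{3d}\log(T/\delta)$ candidates for each split. With probability at least $1-\delta$, every cut in Theorem 2 has such a substitute in its own list. The substitutions change the bounded output on a set of volume at most $T^{-2}$, which adds $O(1/T)$ to the $L^2$ error.

**Example 2.** A bounded number of hemisphere splits determines the signs of all the $x_i\pm x_j$. Each resulting cell projects centrally into one face of the circumscribed cube. Coordinate cuts of that face correspond to hemispheres, so Theorem 2 applies in each cell. Thus (6) holds for every $f\in C^d(S^d)$ that is not aligned.

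**Example 3.** Estimate (6) holds for every analytic $f$ that is not aligned. For instance, no nonzero polynomial vanishes on a piece of a level set of $x_1+e^{x_2}$. This function has order $\log T/T$ for polynomial cuts of every fixed degree.

## 4. Graphs with few rounds of merges

In this section $X$ is the unit ball and the cuts are half-spaces. In one round, each current cell is divided by a binary tree of cuts, and the resulting cells are then merged at will. Define $\mathcal G_{T,k}$ and $E_{T,k}$ as in Definition 1, allowing at most $k$ rounds and $T$ splits in total. Put

$$\sigma_1=\sigma_2=\frac23,\qquad\sigma_k=\frac{k+1}{k+2}\quad(k\ge3).$$

**Theorem 3.** *Fix $k\ge1$. If $f\in C^2$ is not aligned, then for all $T\ge2$,*

$$E_{T,k}(f)_1\ge\begin{cases}\kappa\,T^{-\sigma_k}&\text{if }k\le2,\\ \kappa\,(T\log T)^{-\sigma_k}&\text{if }k\ge3.\end{cases}$$

*The exponents are best possible. The function $f(x)=x_1+x_2^2$ is not aligned, and it satisfies $E_{T,k}(f)_\infty\le CT^{-\sigma_k}$. The constants may depend on $k$.*

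The proof uses Propositions 5 and 6, which are proved in Appendix B.

*Proof.* For the lower bounds we keep the notation of Theorem 1 and use the affine chart of Proposition B1. It suffices to bound $\int_Q|g-\psi|$ uniformly over the slices. In this chart the cuts are half-planes. Moreover, for every segment $\Gamma\subset Q$, every real $y$ and every $b>0$,

$$\Gamma\cap\{|\psi-y|\le b\}\text{ is a union of at most two segments of length at most }C\sqrt b.\tag{7}$$

A tree with $t\ge1$ splits, applied to all of $Q$, has convex leaves. Those of positive area are polygons with at most $4+4t\le8t$ sides in total. Hence the nontrivial trees of the graph give at most $8T$ pairs consisting of a leaf and one of its sides. Leaves of zero area will be ignored.

**Step 1. The lower bound for $k\ge3$.** We need a version of Proposition 3 with two fixed scales.

**Proposition 5.** *For every Borel set $S\subset Q$, every segment $\Gamma\subset Q$, and $0<4r\le r'\le1$,*

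$$|\{x\in S:R_S(x)>r',\ D(x,\Gamma)\le r\}|\le C\varepsilon\Big(\sqrt r+\frac r{r'}\log\frac2{r'}\Big).$$

Let $H=\varepsilon^{-1/(k+1)}$, with $\varepsilon$ so small that $H\ge16$. Set

$$r_j=8\varepsilon H^j\quad(0\le j<k),\qquad r_k=1/2.$$

Then $r_{k-1}=8H^{-2}$, so that $\sqrt{r_{j-1}}\le3/H$ and $r_{j-1}/r_j\le1/H$ for $1\le j\le k$.

For $x\in G$, let $R_j(x)=R_{\ell\cap G}(x)$, where $\ell$ is the cell of $x$ after round $j$. We have $R_k=1$. By Proposition 2, $R_0\le r_0$ outside a set of measure at most $1/4$. Every other point of $G$ has a round $j$ with

$$R_{j-1}(x)\le r_{j-1},\qquad R_j(x)>r_j.$$

Let $\ell$ be the cell of $x$ before that round. Let $P$ be the leaf containing $x$ in the tree applied to $\ell$, and put $S=\ell\cap G\cap P$. Merges do not increase radii, so this tree is nontrivial and $R_S(x)>r_j$. By (3), some side of $P$ is within distance $r_{j-1}$ of $x$. Applying Proposition 5 to each leaf and side gives

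$$|G|\le\frac14+C\,T\varepsilon H^{-1}\log\frac1\varepsilon=\frac14+C\,T\varepsilon^{1/\sigma_k}\log\frac1\varepsilon.$$

For $\varepsilon=\kappa(T\log T)^{-\sigma_k}$, with $\kappa$ small and $T$ large, this is at most $1/2$. We conclude as in Theorem 1.

**Step 2. The lower bound for $k\le2$.** It is enough to treat $k=2$, where convexity is still of some use.

**Proposition 6.** *For every convex set $P\subset Q$ and every real $y$,*

$$\int_P|\psi-y|\ge\kappa\,|P|\,\sup_P|\psi-y|.$$

An *atom* is a set $P=P_1\cap P_2$, where $P_1$ is a leaf of the first tree, and $P_2$ is a leaf of the second-round tree applied to the cell containing $P_1$. Leaves of different trees are regarded as distinct. The atoms are convex and partition $Q$. On all atoms with the same $P_2$, the function $g$ has the same value $y(P_2)$.

Call an atom *accurate* if $|\psi-g|\le\varepsilon$ on it. By Proposition 6, the other atoms have total area at most $C\varepsilon^{-1}\int_Q|g-\psi|$. By (7), an accurate atom has diameter at most $C\sqrt\varepsilon$. It lies in the strip $\{|\psi-y(P_2)|\le\varepsilon\}$, whose vertical sections have length at most $2\varepsilon$. The accurate atoms with $P=P_1$ therefore have total area at most $C(T+1)\varepsilon^{3/2}$.

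Now let $P\ne P_1$ be accurate. Join a point of $P$ to a point of $P_1\setminus P_2$. The segment leaves $P_2$ at a point $z$ of the closure of $P$. This point lies on a side of $P_2$ and satisfies $|\psi(z)-y(P_2)|\le\varepsilon$. For a given side, (7) confines such points to two segments of length at most $C\sqrt\varepsilon$. All the accurate atoms attached to that side thus lie in one strip, over two intervals of length $C\sqrt\varepsilon$. Their total area is at most $C\varepsilon^{3/2}$. Summing over the sides gives

$$1\le CT\varepsilon^{3/2}+C\varepsilon^{-1}\int_Q|g-\psi|.$$

The choice $\varepsilon=\kappa T^{-2/3}$ proves the bound.

**Step 3. The upper bound.** Write $f=f_1+f_2$, with $f_1=x_1$ and $f_2=x_2^2$. Say that a tree *reads* a function $\varphi$ at scale $r$ if $\varphi$ varies by at most $r$ on each leaf. The leaf then determines a number $[\varphi]_r\in r\mathbb Z$ within $r$ of $\varphi$. Such a tree also reads $\varphi$ at every larger scale. Either $f_i$ can be read at scale $r\le1$ with $O(1/r)$ splits.

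Let $H\ge2$ be an integer. Let $p$ be the piecewise linear interpolant of $x_2^2$ with nodes in $H^{-1}\mathbb Z$, and put

$$u=x_1+p(x_2),\qquad v=x_2^2-p(x_2).$$

Then $f=u+v$, with $|v|\le H^{-2}$ and $|v'|\le1/H$. Since $u$ is affine on each of $2H$ bands, it can be read at scale $r\le1$ with $O(H/r)$ splits. Taking $r=H^{-2}$ gives error $2H^{-2}$ with $O(H^3)$ splits in one round. This settles $k\le2$.

For $k\ge3$, set $\varepsilon=H^{-(k+1)}$, and now let $r_j=\varepsilon H^j$. Each of the following rounds takes $O(H/\varepsilon)$ splits.

*Round 1.* Read $u$ at scale $\varepsilon$, and merge according to $[u]_\varepsilon\bmod10r_2$. This leaves at most $10H^2$ cells.

*Round 2.* In every cell, cut the range of $x_2$ into intervals of length $H\varepsilon/2$. This reads $v$ at scale $\varepsilon$ and $f_2$ at scale $r_2$. Put $F=[u]_\varepsilon+[v]_\varepsilon$, so that $|F-f|\le2\varepsilon$. Each new cell determines the pair

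$$\big(F\bmod10r_j,\ \ [f_i]_{r_j}\bmod10r_{j+1}\big)\tag{8}$$

for $j=2$ and $i=2$.

*Round $j+1$, for $2\le j\le k-2$.* End round $j$ by merging according to (8). There are then at most $100Hr_j/\varepsilon$ cells. In each of them, read the other summand $f_{3-i}$ at scale $r_j$. The sum $a=[f_1]_{r_j}+[f_2]_{r_j}$ is now known modulo $10r_{j+1}$. The difference $F-a$ is known modulo $10r_j$, and $|F-a|<5r_j$, so it is known exactly. Hence the new cells determine (8) with $j+1$ and $3-i$ in place of $j$ and $i$.

*Round $k$.* End round $k-1$ by merging according to $F\bmod10r_{k-1}$ alone. In each of these at most $10r_{k-1}/\varepsilon$ cells, read $u$ at scale $r_{k-1}=H^{-2}$. Since $|F-[u]_{r_{k-1}}|<5r_{k-1}$, this determines $F$.

The error is at most $2H^{-(k+1)}$, and the number of splits is $O(kH^{k+2})$, with an absolute constant. Choosing $H$ of order $T^{1/(k+2)}$ completes the proof. □

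With $H=2$, Step 3 reaches the order $\log T/T$ in $O(\log T)$ rounds. This many are needed.

**Corollary 2.** *Let $f\in C^2$ be not aligned, and let $B>0$. If $T$ is large and some $g\in\mathcal G_{T,k}$ satisfies $\|f-g\|_1\le B\log T/T$, then $k\ge\kappa\log T$, where $\kappa>0$ depends only on $f$ and $B$.*

*Proof.* For $\varepsilon=CB\log T/T$, Markov's inequality gives a slice with $|G|\ge1/2$. Let round $j$ have $T_j$ splits. Every side of a leaf is the union of two transversal arcs. By (3) and Proposition 3, the set where $R_j>KR_{j-1}$ has measure at most $\min\{1,C\varepsilon T_jK^{-1/(2A)}\}$. Integrating against $dK/K$ over $K\ge1$ shows that round $j$ increases $\Phi$ by at most $C\log(2+\varepsilon T_j)$. By concavity,

$$\tfrac12\log(1/\varepsilon)\le2+Ck\log(2+\varepsilon T/k).$$

After division by $\log T$, this bounds $k/\log T$ away from zero. □

## Appendix A. Proofs of Propositions 2, 3 and 4

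*Proof of Proposition 2.* The set is empty for $r\ge1$. Otherwise, divide each vertical section of $Q$ into at most $2/r$ segments of length at most $r$. By (2), two points of the set on one segment have values of $\psi$ within $\varepsilon$. By (1), they are within distance $\varepsilon$. Each vertical section of the set thus has measure at most $2\varepsilon/r$. □

*Proof of Proposition 3.* By symmetry, assume that $\Gamma$ is a graph over the first axis. Extend $\gamma$ to $[0,1]$ by its values at the endpoints of $I$. The extended trace $\phi$ has at most three monotone pieces, and $\phi'\ge1$ outside $I$. Since $\gamma$ is $1$-Lipschitz,

$$D(x,\Gamma)\ge h(x):=|x_2-\gamma(x_1)|.$$

It is therefore enough to bound the measure of $L_K=\{x\in S:R_S(x)>Kh(x)\}$.

Consider two points of $L_1$ on one vertical line, on the same side of the graph of $\gamma$. Their distance is less than the radius of the point farther from the graph. By (2) and (1), they are within distance $\varepsilon$. Hence $|L_1|\le2\varepsilon$, which proves the claim for $K\le8$.

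Let $K>8$, and discard the line $x_1=1$. To each $x\in L_K$ assign the half-open dyadic interval $J(x)\ni x_1$ with

$$R_S(x)/8<|J(x)|\le R_S(x)/4.$$

The maximal intervals of this family are disjoint and cover the projection of $L_K$. Fix a maximal interval $J=J(x)$, and let $x'\in L_K$ have $x_1'\in J$. Then $J(x')\subset J$, so

$$h(x')<8|J|/K<|J|.$$

The same bound holds for $x$. It follows that

$$D(x,x')\le2|x_1-x_1'|+h(x)+h(x')<4|J|\le R_S(x).$$

By (2) and (1),

$$|\psi(x')-\psi(x)|\le\varepsilon,\qquad|\psi(x')-\phi(x_1')|\le16|J|/K.$$

The map $x'\mapsto(x_1',\psi(x'))$ is injective, with Jacobian at least $1$. Changing variables gives

$$|L_K\cap(J\times[0,1])|\le2\varepsilon\,\sup_y\big|\{t\in J:|\phi(t)-y|\le16|J|/K\}\big|.\tag{9}$$

Put $\eta=K^{-1/2}$. On each monotone piece of $\phi$, the part of the last set where $|\phi'|>\eta$ has measure at most $32|J|/(K\eta)$. The right side of (9) is therefore at most

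$$2\varepsilon\Big(|\{t\in J:|\phi'(t)|\le\eta\}|+96|J|K^{-1/2}\Big).$$

Summing over the maximal intervals and using Definition 2, we obtain

$$|L_K|\le2\varepsilon\big(AK^{-1/(2A)}+96K^{-1/2}\big).\qquad\square$$

*Proof of Proposition 4.* Extend $f$ to a $C^d$ function on $[0,1]^d$.

**Step 1. An expansion in digits.** On each half-open dyadic cube of side $2^{-j}$, let $P_j$ be the Taylor polynomial of $f$ of degree $d-1$ at the lowest corner. Put $P_{-1}=0$. Then $\|f-P_j\|_\infty\le C2^{-jd}$, and $f=\sum_{j\ge0}(P_j-P_{j-1})$.

Let $b_m(t)$ be the $m$-th binary digit of $t$. On a cube of side $2^{-j}$, the difference $P_j-P_{j-1}$ is a polynomial of degree less than $d$ in the local coordinates

$$\xi_i=\sum_{l\ge1}2^{-l}b_{j+l}(x_i).$$

By equivalence of norms on polynomials, its coefficients are less than $M2^{-jd}$ in absolute value, for a fixed integer $M$. Write each coefficient as $M2^{-jd}\sum_{s\ge1}2^{-s}\chi_s$, where $\chi_s\in\{0,\pm1\}$ depends on the cube and on the monomial. Expanding the monomials gives

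$$f=M\sum_\tau2^{-a_\tau}\beta_\tau,\qquad\beta_\tau=\chi_s\prod_{\nu=1}^pb_{j+l_\nu}(x_{i_\nu}),\qquad a_\tau=jd+s+\sum_{\nu=1}^pl_\nu.\tag{10}$$

Here $\tau$ records $j$, $s$, a monomial $\xi_{i_1}\cdots\xi_{i_p}$ with $p<d$, and the positive integers $l_1,\dots,l_p$.

Let $l^*$ be the largest $l_\nu$, or $0$ if $p=0$, and set

$$m_\tau=\max\{jd,\ j+l^*\},\qquad e_\tau=a_\tau-m_\tau\ge0.$$

The digit $b_m(x_i)$ has cost at most $2^m$, and $\chi_s$ has cost at most $2^{jd}$. By (5), $\operatorname{cost}\beta_\tau\le C2^{m_\tau}$.

We claim that

$$\#\{\tau:m_\tau=m,\ e_\tau=e\}\le C(1+e)^d.\tag{11}$$

If $m=jd$, then $j$ is determined, and $s$ and all the $l_\nu$ are at most $e$. If $m=j+l^*$, then

$$e=j(d-1)+s+\sum_\nu l_\nu-l^*.$$

Since $d\ge2$, the numbers $j$ and $s$, and all the $l_\nu$ except a largest one, are at most $e$. The remaining one is determined by $m$. This proves (11), and shows that (10) converges absolutely.

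**Step 2. Truncation.** Keep only the terms with $m_\tau+e_\tau/2\le n$. By (11), the others contribute at most

$$C\sum_{e\ge0}(1+e)^d\sum_{m>n-e/2}2^{-m-e}\le C2^{-n}.$$

The kept terms with $a_\tau\le n-q$ take values in $2^{q-n}\mathbb Z$. Call their sum $U$. It does not affect the residue and need not be computed.

**Step 3. Summation.** List the other kept terms as $\tau_1,\tau_2,\dots$, in nondecreasing order of $u_i=n-m_{\tau_i}\ge0$. They satisfy $e_{\tau_i}\le2u_i$. By (11), each value $u$ occurs at most $C(1+u)^{d+1}$ times, so $i\le C(1+u_i)^{d+2}$.

Add these terms one at a time. After the $i$-th addition, round the running sum toward zero to a multiple of $2^{-n}i^{-2}$. The total rounding error is less than $2\cdot2^{-n}$. Each term has absolute value at most $M2^{q-n}$, so the $i$-th rounded sum takes at most $C2^qi^3$ values. By (5), the whole summation has cost at most

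$$C2^q\sum_ii^3\,2^{n-u_i}\le C2^{q+n}\sum_{u\ge0}(1+u)^{4d+7}2^{-u}\le C2^{q+n}.$$

Round the result to a multiple $W$ of $2^{-n}$, and put $F_n=U+W$. Then $F_n\equiv W\pmod{2^{q-n}}$, and $\|F_n-f\|_\infty\le C_02^{-n}$ with $C_0$ independent of $q$. □

## Appendix B. Estimates for half-spaces and hemispheres

**Proposition B1.** *In Example 1, let $f\in C^2$ be not aligned. There are an affine chart $\Psi$ and $\lambda>0$ for which (1) holds in every slice, and the trace of every segment, viewed as an arc over $I$, satisfies*

$$|\phi'(t)|\ge\kappa|t-t_0|,\qquad|\phi''(t)|\le C,\qquad t\in I,\tag{12}$$

*for some $t_0\in I$. The constants do not depend on the slice or on the segment.*

*Proof.* Since $f$ is not aligned, some level set has nonzero second fundamental form at an interior point $x_0$ with $\nabla f(x_0)\ne0$. Choose $v\perp\nabla f(x_0)$ with $\partial_v^2f(x_0)\ne0$, and choose $n$ with $\partial_nf(x_0)=3/2$. Complete $e_1=n+v$ and $e_2=n-v$ to a basis, and set

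$$\Psi(u,w)=x_0+\lambda^{-1}\Big(u_1e_1+u_2e_2+\sum_{i\ge3}w_{i-2}e_i\Big).$$

For large $\lambda$, condition (1) holds.

The first and second derivatives of $f$ at $x_0$ do not vanish together in any direction of the plane spanned by $e_1$ and $e_2$. By compactness of the set of directions, we can fix $\lambda$ so large that on every segment either $|\phi'|\ge\kappa$ throughout or $|\phi''|\ge\kappa$ throughout. In both cases the first inequality in (12) holds with $t_0$ a minimum point of $|\phi'|$. The second holds because $f\in C^2$. □

By (12), the trace is monotone on each side of $t_0$, and $|\{|\phi'|\le\eta\}|\le2\eta/\kappa$. Every segment is thus the union of two $A$-transversal arcs, for a fixed $A$. This proves Proposition 1 for Example 1. Example 2 follows by central projection onto a tangent plane, which sends hemispheres to half-spaces and great spheres to hyperplanes.

On an interval of length $l$ lying on one side of $t_0$, the trace varies by at least $\kappa l^2/2$. This proves (7).

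*Proof of Proposition 5.* Extend the segment as in the proof of Proposition 3. Taking $\kappa\le1$, the first inequality in (12) holds almost everywhere on $[0,1]$. The extended trace has at most four monotone pieces, each on one side of $t_0$.

Divide $[0,1]$ into $\lceil4/r'\rceil$ equal intervals $J$, and let $L$ be the set to be estimated. Two points of $L$ over the same $J$ are at distance at most $2|J|+2r\le r'$. By (2), their values of $\psi$ differ by at most $\varepsilon$. The change of variables used for (9) gives

$$|L|\le2\varepsilon\sum_J\sup_y|\{t\in J:|\phi(t)-y|\le2r\}|.$$

The interval containing $t_0$ and its two neighbors contribute at most $C\sqrt r$ to the sum. An interval separated from it by $i\ge1$ others has $|\phi'|\ge\kappa ir'/5$, and contributes at most $Cr/(ir')$. Summing over $i$ proves the proposition. □

*Proof of Proposition 6.* We may assume that $P$ is closed. Let $x^*$ maximize $|\psi-y|$ on $P$. Consider the intersection of $P$ with a ray from $x^*$, and let $\phi$ be its trace, parametrized over $[0,l]$ starting at $x^*$.

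One of the intervals $[l/2,5l/8]$ and $[7l/8,l]$ is at distance at least $l/8$ from $t_0$. Call it $I'$, and put $m=\max|\phi'|$. For $t\in I'$, the two inequalities in (12) give

$$m\le|\phi'(t)|+Cl\le C|\phi'(t)|.$$

Hence the mean $a$ of $|\phi-y|$ over $I'$ is at least $\kappa ml$. It follows that $|\phi(0)-y|\le a+ml\le Ca$, and so

$$\int_0^l|\phi(t)-y|\,t\,dt\ge\frac{l^2a}{16}\ge\kappa\,|\psi(x^*)-y|\int_0^lt\,dt.$$

Integration in polar coordinates about $x^*$ completes the proof. □

## Appendix C. Estimates for analytic cuts

Call a set *definable* if it is described by a first-order formula built from polynomials and from analytic functions restricted to compact cubes. These sets form an o-minimal structure [9]. We use two consequences of cell decomposition ([8], Chapters 3 and 7), valid for any definable family with finitely many real parameters.

(F1) The number of connected components is bounded over the family.

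(F2) If the sets are planar and have empty interior, they decompose, definably in the parameters, into a bounded number of points, vertical segments, and graphs of $C^1$ functions on open intervals.

*Proof of Proposition 1 for Example 3.* Let $N=\dim\mathcal V$. Near a point where alignment fails, choose analytic coordinates $(z_1,z',y)$, ranging over an open cube, in which $f-y$ is constant and the point has $y=0$. The restrictions of $\mathcal V$ to $\{y=0\}$ form a space of dimension $N$. Hence there are $N$ points of this level set at which evaluation is injective on $\mathcal V$. This is an open condition, so we may take their first coordinates to be distinct.

Join these points by a piecewise linear graph over $z_1$, and approximate it by a polynomial graph $z'=q(z_1)$. If $d=2$, use the level curve itself. A basis of $\mathcal V$ remains linearly independent on this curve. By analyticity, its Wronskian along the curve is nonzero somewhere.

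Put $\xi=z_1$ and $w=z'-q(z_1)$. After a translation and a dilation, the Wronskian with respect to $\xi$ is nonzero for all $(\xi,y,w)\in[-2,2]^d$, and $\lambda f-y$ is constant for some $\lambda>0$. Define $\Psi$ by

$$\xi=u_1-u_2,\qquad y=u_1+u_2.$$

Then $\psi=u_1+u_2$ up to a constant, and (1) holds.

We may restrict $P$ to the unit sphere of $\mathcal V$ for some norm. By compactness, $\max_{i<N}|\partial_\xi^iP|\ge\kappa$ on $[-2,2]^d$. Consider a segment of this cube parallel to the $\xi$-axis, of length $l\le1$. On it, the Taylor polynomial of $P$ of degree $N-1$ has supremum at least $\kappa l^{N-1}$, while the remainder is at most $Cl^N$. Therefore

$$\sup|P|\ge\kappa l^N\quad\text{on the segment}.\tag{13}$$

This holds first for small $l$, and then for all $l\le1$ by passing to a subsegment.

In each slice, the boundary of $\{P>0\}$ lies in the zero set of $P$, which has empty interior by (13). Decompose this set by (F2), with $P$ and $w$ as parameters. Subdivide each graph according to whether its slope is below $-1$, in $[-1,1]$, or above $1$, and view the steep pieces as graphs over the other axis. By (F1), taking closures gives a bounded number of arcs. Their traces are $t+\gamma(t)$ up to a constant, so they are monotone.

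By (F1) again, now with $\eta\in(0,1]$ as a further parameter, the set $\{|\phi'|\le\eta\}$ is a union of a bounded number of intervals $J$. Along the arc over such a $J$, the coordinate $y$ varies by at most $\eta$. The coordinate $\xi=\pm(2t-y)$ varies by at least $|J|$. Since $P$ vanishes on the arc, $|P|\le C\eta$ on a segment of length $|J|$ parallel to the $\xi$-axis. By (13), $|J|\le C\eta^{1/N}$. Hence all the arcs are $A$-transversal, with $A$ independent of $P$ and $w$. □

## References

[1] M. Ali and A. Nouy. Approximation with tensor networks. Part III: Multivariate approximation. arXiv:2101.11932, 2021.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore, and V. Temlyakov. Universal algorithms for learning theory. Part I: Piecewise constant functions. *Journal of Machine Learning Research*, 6:1297–1321, 2005.

[3] L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

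[4] A. Caponnetto and S. Smale. Risk bounds for random regression graphs. *Foundations of Computational Mathematics*, 7:495–528, 2007.

[5] M. D. Cattaneo, R. Chandak, and J. M. Klusowski. Convergence rates of oblique regression trees for flexible function libraries. arXiv:2210.14429, 2022.

[6] O. Davydov. Approximation by piecewise constants on convex partitions. *Journal of Approximation Theory*, 164:346–352, 2012.

[7] O. Davydov, O. Kozynenko, and D. Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. arXiv:1904.09005, 2019.

[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

[10] A. Kalai. Learning monotonic linear functions. *Proceedings of the 17th Annual Conference on Learning Theory*, 2004.

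[11] A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

[12] S.-H. Lyu, J.-H. Wu, Q.-C. Zheng, and B. Ye. The role of depth, width, and tree size in expressiveness of deep forest. arXiv:2407.05108, 2024.

[13] Y. Mansour and D. McAllester. Boosting using branching programs. *Journal of Computer and System Sciences*, 64:103–112, 2002.

[14] J. Morgenstern. Note on a lower bound on the linear complexity of the fast Fourier transform. *Journal of the ACM*, 20:305–306, 1973.

[15] R. K. Sinha and J. S. Thathachar. Efficient oblivious branching programs for threshold and mod functions. *Journal of Computer and System Sciences*, 55:373–384, 1997.

[16] Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

[17] B. Zhu and M. Shoaran. Tree in tree: from decision trees to decision graphs. arXiv:2110.00392, 2021.
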